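# Posterior Sampling on Tall Data with Adaptive Sketches of Effective-Dimension Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bayesian logistic regression when the number $n$ of observations is too large for a sampler to read them all at each step. Bardenet, Doucet and Holmes left open whether subsampling can succeed when the Gaussian approximation of the posterior is poor. We answer this question for logistic regression with a Gaussian prior and arbitrary data. After preprocessing, our method returns $N$ points whose joint law is within $\varepsilon$ of $N$ independent posterior samples. It reads $d_e\,L^{3}e^{O(1+\sigma\sqrt L)}$ observations per sample. Here $d_e$ is the effective dimension, $\sigma$ is the largest prior standard deviation of a logit, and $L$ is logarithmic in $n$, $N$, $\sigma$ and $1/\varepsilon$. The method alternates between a random sketch of the data and the corresponding sketched posterior, and it converges linearly in relative entropy. The sketch is calibrated by a test-and-double rule, adapted from Lacotte and Pilanci, that needs no prior knowledge of the posterior's spread. We also prove that the cost is optimal, up to the constant in the exponent, among samplers that keep a small summary of the data.

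## 1. Introduction

We consider the problem of drawing independent samples from
$$\pi(x)\propto e^{-F(x)},\qquad F(x):=\tfrac12\|x\|^2+\sum_{i=1}^n f_i(a_i^\top x),\qquad f_i(t):=\log(1+e^{-t-b_i}),\tag{1.1}$$
where $a_1,\dots,a_n$ are the rows of $A\in\mathbb R^{n\times d}$ and $n\gg1$. The labels are absorbed in the signs of the rows. Any Gaussian prior reduces to (1.1) by an affine change of variables, which produces the offsets $b_i$. We discard zero rows and set $\sigma:=\max_i\|a_i\|$. As is usual for samplers with control variates, the mode $x^*$ is given.

Subsampling methods try to avoid a pass over the data at every step. Examples include Firefly Monte Carlo [15], the Zig-Zag process with control variates [3], its variants for imbalanced data [18], and scalable Metropolis–Hastings algorithms [7, 17]. Bardenet, Doucet and Holmes [2] observed large gains only when the Bernstein–von Mises approximation was already accurate, and they posed the remaining case as an open challenge. This case does not disappear as $n$ grows. For $d=1$, $a_i=1$ and $b_i=\log n$, which models rare events, the posterior converges to a density proportional to $\exp(-x^2/2-e^{-x})$.

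The guarantees we know of do not cover arbitrary data. The scaling results in [3, 7, 17] rely on posterior concentration. The sampler of [11] has a cost polylogarithmic in $n$, but it needs regular random data and is polynomial in $d$ and $1/\varepsilon$. The worst-case finite-sum bound $\widetilde O(n+\kappa\max\{d,\sqrt{nd}\})$ of [12] involves a condition number $\kappa$ of order $n\sigma^2$. The coresets of [8] control the relative error of the log-likelihood, which is weaker than controlling the posterior. On the negative side, [9] shows that many subsampling chains gain little over full-data chains.

Least squares is much better understood. The iterative Hessian sketch [16] keeps the linear term exact and sketches the curvature. With regularization, a sketch of size about $d_e/\rho$ gives convergence at rate $\rho$. Lacotte and Pilanci [10] showed that this size need not be known. They double it whenever a computable test fails. The test passes once the sketch is large enough, and a pass certifies progress even if it comes earlier.

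Our goal is to carry this approach over to sampling. Two things are needed: a sketched iteration whose fixed point is a distribution, and a test that certifies that the sketch covers the region where this unknown distribution lives.

### 1.1. Notations

We write $\|z\|_G^2=z^\top Gz$, and $\mathrm{TV}$, $\mathrm{KL}$, $\chi^2$ for the usual divergences. The posterior covariance is $\Sigma$, and $s_i:=(a_i^\top\Sigma a_i)^{1/2}$. The effective dimension is
$$d_e:=\operatorname{tr}(I-\Sigma).$$
For a quadratic loss, this equals $\operatorname{tr}\big(A^\top A(I+A^\top A)^{-1}\big)$.

Given a number of samples $N$ and an accuracy $\varepsilon\in(0,1)$, we set
$$L:=C_0\log\frac{2nN(1+\sigma)}{\varepsilon},\qquad \Gamma:=2\sqrt{1+n\sigma^2},\qquad \zeta:=5\Gamma^2ne^{-L},$$
where $C_0$ is a large universal constant. In particular, $\zeta\le10^{-5}$. The letters $C$ and $c$ denote universal constants. Running times are in real arithmetic.

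### 1.2. Overview of our Contributions

**A sketched sampler with linear convergence.** Theorem 3.1 gives a chain that contracts relative entropy by a factor $\rho$ per step, with a sketch size proportional to $1/\rho$. The Poisson auxiliary variables we use are due to Zhang and De Sa [19]. Their analysis compares with a full-data chain and takes a batch quadratic in the total range of the factors. We resample the whole parameter given the batch, and we obtain a batch linear in $d_e$.

**An adaptive method for arbitrary data.** By Theorem 4.1, the expected number of rows read per independent sample is at most
$$C\,d_e\,L^3\,e^{C\sigma\sqrt L}.\tag{1.2}$$
When $N$ and $1/\varepsilon$ are polynomial in $n$ and $\sigma=o(\sqrt{\log n})$, this is $d_e\,n^{o(1)}$. For a prior of any width, the cost is $O(k_0L+d_eL^3)$ if all but $k_0$ logits satisfy $s_i\le1/L$. To our knowledge, (1.2) is the first such bound with no assumption on how the data were generated or on the concentration of the posterior.

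**A matching lower bound.** Theorem 5.1 shows that $d_e\,e^{\Omega(\sigma\sqrt L)}$ rows per sample are necessary in the worst case, for samplers whose summary has $\widetilde O(d)$ bits.

### 1.3. Open Questions

Our bounds do not determine the constant in the exponent, and the lower bound does not cover large summaries. Preprocessing takes nearly input-sparsity time when the posterior logits stay near their values at the mode, but our worst-case bound for it is $n\operatorname{poly}(d,L)$. Each step calls a general log-concave sampler on the sketch. We have not optimized its dependence on $d$, and we make no claim about practical performance.

## 2. Preliminaries

### 2.1. Log-concave Measures

The logistic loss satisfies
$$-1<f_i'<0,\qquad 0<f_i''\le\tfrac14,\qquad f_i''(t+u)\le e^{|u|}f_i''(t).\tag{2.1}$$

We call $\mu\propto e^{-V}$ *$G$-strongly log-concave* if $V-\frac12\|\cdot\|_G^2$ is convex, with the value $+\infty$ allowed. We omit $G$ when $G=I$. We use the following classical facts.

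**(F1)** See [1]. If $\mu$ is strongly log-concave, then $\operatorname{Var}_\mu h\le\mathbb E_\mu\|\nabla h\|^2$ for Lipschitz $h$. Moreover, $a^\top x$ deviates from its median by more than $r\|a\|$ with probability at most $e^{-r^2/2}$. If $\mu$ is $G$-strongly log-concave, then any law $\nu$ can be coupled with $\mu$ so that $\mathbb E\|x-y\|_G^2\le2\,\mathrm{KL}(\nu\|\mu)$.

**(F2)** Let $Y$ be a real log-concave variable. If $\mathbb P(|Y|\le u)\ge3/4$, then $\mathbb P(|Y|>ru)\le3^{-(r+1)/2}$ for $r\ge1$ [4]. The density of $Y$ is at most $(\operatorname{Var}Y)^{-1/2}$ [14].

**(F3)** Let $e^{-V}$ be strongly log-concave, with $V$ finite and $R$-Lipschitz on a known ball of radius $1/R$, where $R\ge2$. Then a sample with total variation error $\delta$ costs $\operatorname{poly}(d,\log(R/\delta))$ operations and first-order oracle calls. Indeed, the minimizer is within $R$ of the center, and $\{V\le\min V+1\}$ has bounded diameter and contains a ball of radius $cR^{-3}$. Hence the ellipsoid method and the sampler of [13] apply.

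### 2.2. Posterior Leverage Scores

We define $\ell_i:=\operatorname{Cov}_\pi\big(f_i'(a_i^\top x),a_i^\top x\big)\ge0$. These scores appear only in the analysis.

**Lemma 2.1.** *We have $\sum_i\ell_i=d_e\le d$ and $2\|a_i\|/\Gamma\le s_i\le\|a_i\|$.*

### 2.3. Windows

A *window* $W=(c,u)$ consists of centers $c_i\in\mathbb R$ and radii $u_i\ge\|a_i\|/(2\Gamma)$. We associate with it
$$\tau_i:=2\min\{2Lu_i,\;u_i+\sqrt{2L}\,\|a_i\|\},$$
$$K:=\{x:|a_i^\top x-c_i|\le\tau_i\ \ \forall i\},\qquad K':=\{x:|a_i^\top x-c_i|\le\tau_i/2\ \ \forall i\}.$$
Note that $\tau_i\ge2u_i$, so $\|a_i\|\le\Gamma\tau_i$. We write $\pi_K:=\pi(\cdot\mid K)$. The window is *valid* if $\pi(K)>0$ and $\pi_K(K\setminus K')\le ne^{-L}$.

**Lemma 2.2.** *Let $\mu$ be either $\pi$ or $\pi_K$. If $\mu(|a_i^\top x-c_i|\le u_i)\ge3/4$ for every $i$, then the window is valid.*

The next lemma bounds the mass outside $K$ using only the law inside $K$. This is what makes a test possible.

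**Lemma 2.3.** *If $\mu$ is strongly log-concave and $\mu(K)>0$, then*
$$\mu(K^c)\le5\Gamma^2\,\mu(K\setminus K'\mid K).$$
*In particular, a valid window satisfies $\pi(K^c)\le\zeta$.*

### 2.4. Proofs of Results in Section 2

#### 2.4.1. Proof of Lemma 2.1

For any fixed $z$, integration by parts gives
$$\mathbb E_\pi\langle\nabla F(x),x-z\rangle=d.\tag{2.2}$$
With $z=\mathbb E_\pi x$, this reads $\operatorname{tr}\Sigma+\sum_i\ell_i=d$. By (F1), $\Sigma\preceq I$. By the Cramér–Rao inequality, $\Sigma\succeq(\mathbb E_\pi\nabla^2F)^{-1}\succeq(1+n\sigma^2)^{-1}I$. ∎

#### 2.4.2. Proof of Lemma 2.2

Both measures are strongly log-concave. By (F2),
$$\mu(|a_i^\top x-c_i|>2Lu_i)\le e^{-L}.$$
The median of $a_i^\top x$ is within $u_i$ of $c_i$. Hence (F1) gives the same bound at the threshold $u_i+\sqrt{2L}\|a_i\|$. A union bound yields $\mu(K')\ge1-ne^{-L}$. In both cases, $\pi_K(K')\ge\mu(K')$. ∎

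#### 2.4.3. Proof of Lemma 2.3

The function $q(x)=\max_i|a_i^\top x-c_i|/\tau_i$ is $\Gamma$-Lipschitz. Let $h$ be $2-2q$ clipped to $[0,1]$. It equals $1$ on $K'$ and $0$ outside $K$. By (F1),
$$\mu(K')\,\mu(K^c)\le\operatorname{Var}_\mu h\le4\Gamma^2\mu(K\setminus K').$$
Set $\eta=\mu(K\setminus K'\mid K)$ and divide by $\mu(K)$. We get $(1-\eta)\mu(K^c)\le4\Gamma^2\eta$, so $\mu(K^c)\le(4\Gamma^2+1)\eta$. ∎

## 3. Convergence Guarantees for the Sketched Sampler

### 3.1. The Sketched Step

Fix a window with $\pi(K)>0$ and a rate $\rho\in(0,1]$. We split each loss into its tangent at $c_i$ and the convex remainder
$$\psi_i(x):=f_i(a_i^\top x)-f_i(c_i)-f_i'(c_i)(a_i^\top x-c_i)\ge0.$$
The tangents are kept exactly through the single vector $g:=\sum_if_i'(c_i)a_i$. Only the remainders are sketched. Set
$$w_i:=f_i''(c_i),\qquad h_i:=w_i\tau_i^2e^{3\tau_i},\qquad M_i:=4h_i/\rho,\qquad m_W:=\sum_i\min\{1,4h_i\}.$$
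Row $i$ is *heavy* if $M_i\ge1$ and *light* otherwise.

> **Algorithm 3.1: Sketched step from $x$.**
>
> 1. For each light row, draw independently $k_i\sim\mathrm{Poisson}\big((M_i-\psi_i(x))_+\big)$.
> 2. Draw the next point from the sketched posterior
> $$\pi^k(y)\propto\exp\Big(-\tfrac12\|y\|^2-g^\top y-\sum_{i\text{ heavy}}\psi_i(y)\Big)\prod_{i:\,k_i>0}\Big(1-\frac{\psi_i(y)}{M_i}\Big)_+^{k_i}.$$

Step 1 is implemented by thinning. We draw a Poisson number of indices, with mean $\sum_{\text{light}}M_i$, from a precomputed alias table with weights $M_i$. We keep each with probability $(1-\psi_i(x)/M_i)_+$. The expected number of rows read in one step is therefore at most
$$\sum_i\min\{1,M_i\}\le\min\{n,\;m_W/\rho\}.\tag{3.1}$$
Since $-\log(1-\psi_i/M_i)$ is convex, $\pi^k$ is strongly log-concave.

### 3.2. Linear Convergence

For the analysis, let $P$ be the kernel of the *restricted step*, which draws from $\pi^k(\cdot\mid K)$ in Step 2.

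**Theorem 3.1.** *The kernel $P$ leaves $\pi_K$ invariant. For every law $\nu$ on $K$ and every $x\in K$,*
$$\mathrm{KL}(\nu P\|\pi_K)\le\rho\,\mathrm{KL}(\nu\|\pi_K),\qquad 1+\chi^2(P(x,\cdot)\|\pi_K)\le e^{\rho m_W/32}.$$
*Consequently, $\mathrm{KL}(P^t(x,\cdot)\|\pi_K)\le\rho^tm_W/32$ for all $t\ge1$.*

We cannot afford the restricted step, since membership in $K$ involves all $n$ rows. For a valid window, the restriction can be dropped.

**Lemma 3.2.** *Let the window be valid. Suppose that one of the following holds:*

- *(a) the starting law $\nu$ satisfies $\chi^2(\nu\|\pi_K)\le1$;*
- *(b) the starting point is in $K$ and $\rho m_W\le1$.*

*Then the sketched step and the restricted step can be coupled to differ with probability at most $\sqrt{2\zeta}$.*

### 3.3. Proofs of Results in Section 3

#### 3.3.1. Proof of Theorem 3.1

By (2.1), for $x,y\in K$ we have
$$0\le\psi_i(x)\le h_i/2\le M_i/2,\qquad|\psi_i(x)-\psi_i(y)|\le w_i\tau_ie^{\tau_i}|a_i^\top(x-y)|.\tag{3.2}$$
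We also have $\nabla^2F\succeq G:=I+\sum_iw_ie^{-\tau_i}a_ia_i^\top$ on $K$. Thus $\pi_K$ is $G$-strongly log-concave.

Let $Q_x$ be the law of $k$ given $x$. In the joint density $\pi_K(x)Q_x(k)$, a light row contributes
$$e^{-\psi_i(x)}\,e^{-(M_i-\psi_i(x))}\,\frac{(M_i-\psi_i(x))^{k_i}}{k_i!}.$$
The exponentials of $\psi_i(x)$ cancel. The conditional law of $x$ given $k$ is therefore $\pi^k(\cdot\mid K)$. So $P$ is a two-block Gibbs sampler and preserves $\pi_K$. We denote by $\bar Q$ the marginal law of $k$.

For Poisson laws with means $\lambda$ and $\lambda'$, we have $\mathrm{KL}\le\log(1+\chi^2)=(\lambda-\lambda')^2/\lambda'$. By independence and (3.2),
$$\mathrm{KL}(Q_x\|Q_y)\le\log\big(1+\chi^2(Q_x\|Q_y)\big)\le\sum_{i\text{ light}}\frac{2(\psi_i(x)-\psi_i(y))^2}{M_i}.\tag{3.3}$$

The second bound in (3.2) shows that (3.3) is at most $\frac\rho2\|x-y\|_G^2$. Couple $x\sim\nu$ and $y\sim\pi_K$ as in (F1). Data processing and joint convexity give
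$$\mathrm{KL}(\nu P\|\pi_K)\le\mathrm{KL}(\mathbb EQ_x\|\mathbb EQ_y)\le\tfrac\rho2\,\mathbb E\|x-y\|_G^2\le\rho\,\mathrm{KL}(\nu\|\pi_K).$$

The first bound in (3.2) shows that (3.3) is also at most $\sum_{\text{light}}\rho h_i/8\le\rho m_W/32$, since $4h_i<1$ for light rows. By convexity of $\chi^2$,
$$1+\chi^2(Q_x\|\bar Q)\le e^{\rho m_W/32}.\tag{3.4}$$
Data processing gives the $\chi^2$ claim. The last claim follows from $\mathrm{KL}\le\log(1+\chi^2)$ and $t-1$ contractions. ∎

#### 3.3.2. Proof of Lemma 3.2

Use the same $k$ in both steps, and the same new point whenever it lies in $K$. Given $k$, the steps differ with probability $e(k):=\pi^k(K^c)$. Lemma 2.3 applied to $\pi^k$ gives
$$\mathbb E_{\bar Q}\,e(k)\le5\Gamma^2\,\mathbb E_{\bar Q}\,\pi^k(K\setminus K'\mid K)=5\Gamma^2\pi_K(K\setminus K')\le\zeta.$$
The actual law $Q$ of $k$ satisfies $1+\chi^2(Q\|\bar Q)\le2$. This follows from data processing in case (a) and from (3.4) in case (b). Since $e(k)^2\le e(k)$, Cauchy–Schwarz gives $\mathbb E_Qe(k)\le\sqrt{2\zeta}$. ∎

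## 4. Adaptive Sketch-size Sampler

It remains to find a valid window with small $m_W$. Strong convexity only places the logits within $O(\sigma\sqrt d)$ of their values at the mode, and $h_i$ is exponential in the radius. A window chosen in advance could thus force us to keep every row.

Following [10], we start small and double a parameter $\theta$, which controls the window and the sketch size, until a test passes. The accepted sketch then supplies pilot samples, from which we build a window centered on the posterior.

Let $H:=\nabla^2F(x^*)$. We use estimates $\hat s_i$ with $\|a_i\|_{H^{-1}}\le\hat s_i\le2\|a_i\|_{H^{-1}}$. A spectral approximation of $H$ and a Johnson–Lindenstrauss map provide them with probability $1-e^{-L}$, in time $(\mathrm{nnz}(A)+d^3)\operatorname{poly}(L,\log d)$ [6]. For $\theta\ge2$, define the window $W_\theta$ and its core $B_\theta$ by
$$c_i=a_i^\top x^*,\qquad u_i=\min\{\theta\hat s_i,\log\theta\},\qquad B_\theta:=\{x:|a_i^\top x-c_i|\le u_i\ \ \forall i\}.$$
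These radii are admissible because $H\preceq(1+n\sigma^2)I$ and $\log2\ge\sigma/(2\Gamma)$. A *pilot at level $\theta$* is the result of one sketched step from $x^*$, with window $W_\theta$ and rate $\rho=1/(100(1+m_{W_\theta}))$.

> **Algorithm 4.1: Adaptive sketched sampler.** Set $r=\lceil10^4L\rceil$ and $T=\lceil L\rceil$.
>
> 1. **Test and double.** For $\theta=2,4,8,\dots$ with $\theta\le n$, draw $r$ independent pilots. Stop as soon as at least $0.9r$ of them lie in $B_\theta$. All later pilots use this level. If no level passes, draw later pilots from $\pi$ by (F3), using all rows.
> 2. **Recenter.** Draw $r$ fresh pilots. Let $[c_i-u_i,c_i+u_i]$ be the interval between the empirical $0.05$- and $0.95$-quantiles of $a_i^\top x$. Set $W=(c,u)$.
> 3. **Sample.** Start from one more pilot. Run $NT$ sketched steps with window $W$ and rate $\rho=1/e$, and output every $T$-th point.

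Preprocessing consists of everything before the first step of Stage 3.

Let $\theta^*$ be the least $\theta\ge2$ with $\pi(B_\theta)\ge0.95$. Define the critical size $m^*:=m_{W_{2\theta^*}}$ if $2\theta^*\le n$, and $m^*:=n$ otherwise. Let $\beta$ be the $0.99$-quantile of $\|A(x-x^*)\|_\infty$ under $\pi$. The algorithm is given none of $\theta^*$, $m^*$, $\beta$ and $d_e$.

**Theorem 4.1.** *For every data set, the joint law of the outputs of Algorithm 4.1 is within total variation $\varepsilon$ of $\pi^{\otimes N}$. Moreover, the following hold with probability at least $1-\varepsilon$ over the preprocessing.*

*(i) Each output reads, in expectation, at most*
$$m:=CL\sum_{i=1}^n\min\Big\{1,\;L^2\ell_i\exp\big(C\min\{Ls_i,\sqrt L\|a_i\|\}\big)\Big\}\tag{4.1}$$
*rows, and takes expected time $(1+m)\operatorname{poly}(d,L)$.*

*(ii) Preprocessing takes time*
$$\mathrm{nnz}(A)\operatorname{poly}(L,\log d)+\min\{n,(1+m^*)^2\}\operatorname{poly}(d,L),$$
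*and $m^*\le\operatorname{poly}(d,L)\,e^{C(\beta+\sigma\sqrt L)}$.*

The proof rests on the two-sided behavior of the test. Call a law *good* if it is within total variation $\sqrt{2\zeta}$ of a law $\nu'$ with $\chi^2(\nu'\|\pi)\le4\cdot10^{-4}$. Since $\mathrm{TV}\le\frac12\sqrt{\chi^2}$, a good law is within $0.02$ of $\pi$.

**Lemma 4.2.** *At each level $\theta$, the following hold with probability at least $1-2e^{-2L}$. If the test passes, the pilot law is good. If $\theta\ge\theta^*$, the test passes.*

**Lemma 4.3.** *Suppose that the pilot law is good. With probability at least $1-2ne^{-2L}$, Stage 2 produces a valid window with $eT\,m_W\le m$.*

### 4.1. Computational Complexity

Since $\sum_i\ell_i=d_e$, the bound (4.1) specializes as follows.

| Setting | Rows per independent sample |
|---|---|
| Any data | $Cd_eL^3e^{C\sigma\sqrt L}$ |
| Any data, $\sigma=o(\sqrt{\log n})$, $N/\varepsilon\le\operatorname{poly}(n)$ | $d_e\,n^{o(1)}$ |
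| Any $\sigma$, with $s_i\le1/L$ for all but $k_0$ rows | $O(k_0L+d_eL^3)$ |

In the second setting, suppose also that $\beta=o(\log n)$. Then preprocessing, and hence the first sample, costs $\widetilde O(\mathrm{nnz}(A))+\operatorname{poly}(d)\,n^{o(1)}$.

### 4.2. Proofs of Results in Section 4

#### 4.2.1. Proof of Lemma 4.2

Let $\nu$ be the pilot law and $\nu':=P(x^*,\cdot)$ its restricted version. Theorem 3.1 gives $1+\chi^2(\nu'\|\pi_K)\le e^{1/3200}$, so $\mathrm{TV}(\nu',\pi_K)\le0.01$. By Hoeffding's inequality, with probability at least $1-2e^{-2L}$ the observed frequency of $B_\theta$ is within $0.01$ of $\nu(B_\theta)$. We work on this event.

Suppose that the test passes. Since $B_\theta\subset K$, conditioning on $K$ can only increase its probability. Hence
$$\pi_K(B_\theta)\ge\nu'(B_\theta)-0.01\ge\nu(B_\theta)-0.01\ge0.88.$$
By Lemma 2.2 the window is valid. Lemma 3.2(b) then gives $\mathrm{TV}(\nu,\nu')\le\sqrt{2\zeta}$, and Lemma 2.3 gives
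$$1+\chi^2(\nu'\|\pi)=\frac{1+\chi^2(\nu'\|\pi_K)}{\pi(K)}\le\frac{e^{1/3200}}{1-\zeta}\le1+4\cdot10^{-4}.$$
So $\nu$ is good.

Suppose now that $\theta\ge\theta^*$. Then $\pi(B_\theta)\ge0.95$, and Lemma 2.2 again shows that the window is valid. Therefore
$$\nu(B_\theta)\ge\pi_K(B_\theta)-0.01-\sqrt{2\zeta}\ge0.93,$$
and the test passes. ∎

#### 4.2.2. Proof of Lemma 4.3

Write $t_i=a_i^\top x$. By the Dvoretzky–Kiefer–Wolfowitz inequality, with the stated probability each empirical distribution function of $t_i$ is uniformly within $0.01$ of its expectation. It is then within $0.03$ of the distribution function under $\pi$. Consequently,
$$\pi(t_i\le c_i-u_i)\in[0.02,0.08],\qquad\pi(t_i\ge c_i+u_i)\in[0.02,0.08].\tag{4.2}$$

Each interval has mass at least $0.84$. The density bound in (F2) and Lemma 2.1 give $u_i\ge0.42s_i\ge\|a_i\|/(2\Gamma)$. So $W$ is a window, and it is valid by Lemma 2.2.

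By (4.2) and Chebyshev's inequality, both endpoints are within $8s_i$ of $\mathbb E_\pi t_i$. Hence $u_i\le8s_i\le8\|a_i\|$, and
$$\tau_i\le32\min\{Ls_i,\sqrt L\|a_i\|\}.\tag{4.3}$$

Let $t_i'$ be an independent copy of $t_i$. Then
$$\ell_i=\tfrac12\,\mathbb E\big(f_i'(t_i)-f_i'(t_i'))(t_i-t_i'\big),$$
and the integrand is nonnegative. We keep only the outcomes where the two copies fall on opposite sides of the interval. By (4.2) and (2.1),
$$\ell_i\ge(0.02)^2\,(2u_i)^2\,w_ie^{-u_i}.$$
Since $u_i\le\tau_i\le4Lu_i$, we obtain $4h_i\le CL^2e^{4\tau_i}\ell_i$. Combining this with (4.3) proves the claim. ∎

#### 4.2.3. Proof of Theorem 4.1

We first assume that all calls to (F3) are exact. We condition on the accuracy of the $\hat s_i$ and on the events of Lemmas 4.2 and 4.3. These fail with total probability $O(ne^{-L})$. The pilot law is then good, including in the case where no level passes, and $W$ is valid.

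*Accuracy.* Given the accepted level, the starting point of Stage 3 is independent of $W$. Its law is within $\sqrt{2\zeta}$ of some $\nu'$ with $\chi^2(\nu'\|\pi)\le4\cdot10^{-4}$. By Cauchy–Schwarz and Lemma 2.3, $\nu'(K^c)\le\sqrt{2\zeta}$. The law $\nu'':=\nu'(\cdot\mid K)$ therefore satisfies
$$1+\chi^2(\nu''\|\pi_K)\le\frac{1+\chi^2(\nu'\|\pi)}{\nu'(K)^2}\le2.$$

Run the restricted chain from $\nu''$. By data processing, all its marginals satisfy condition (a) of Lemma 3.2. It can thus be coupled with Stage 3 so that the paths differ with probability at most $(NT+2)\sqrt{2\zeta}$.

By Theorem 3.1 and Pinsker's inequality, each output of the restricted chain is, given the past, within $\sqrt{ne^{-L}}$ of $\pi_K$. Also, $\mathrm{TV}(\pi_K,\pi)\le\zeta$. The joint error is thus at most
$$(NT+2)\sqrt{2\zeta}+N\big(\sqrt{ne^{-L}}+\zeta\big)+O(ne^{-L}).$$
This is at most $\varepsilon/2$ when $C_0$ is large enough.

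*Implementation of a step.* Let $x\in K$ and $\|y-x\|\le1/\Gamma$. Then $|a_i^\top y-c_i|\le2\tau_i$, so (2.1) gives
$$\psi_i(y)\le2h_i\le M_i/2,\qquad\|\nabla\psi_i(y)\|\le2\Gamma h_i\le\Gamma M_i/2.$$
On this ball, the potential of $\pi^k$ is therefore Lipschitz with constant $\|x\|+1+2n\sigma+\Gamma\sum_ik_i$.

We have $\|x^*\|\le n\sigma$ and $\mathbb E\sum_ik_i\le n$. By (2.2) and strong convexity, $\mathbb E_\pi\|x-x^*\|^2\le d$. Cauchy–Schwarz then gives $\mathbb E\|x-x^*\|\le2\sqrt d$ along the restricted chain. By Markov's inequality, the Lipschitz constant is at most $\sqrt d\,e^{O(L)}$, except with probability $2e^{-L}$ per step.

Thus (F3) reaches error $e^{-L}$ within a prescribed number $\operatorname{poly}(d,L)$ of oracle calls. Each call involves only $g$ and the rows of the sketch. There are $O(L^2+NL)$ steps in total, so these errors add up to at most $\varepsilon/2$. This proves the accuracy claim. Part (i) follows from (3.1) and Lemma 4.3.

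*Preprocessing.* The tests and the quantiles need $O(L^2)$ products with $A$. Each window needs one further pass to form $g$ and the alias table.

If $2\theta^*\le n$, Lemma 4.2 shows that Stage 1 stops at some $\theta<2\theta^*$. Since $m_{W_\theta}$ increases with $\theta$, (3.1) bounds the expected size of each pilot sketch by $\min\{n,100m^*(1+m^*)\}$. This bound also holds when $m^*=n$. By Poisson tail bounds, each actual size is at most twice this bound plus $O(L)$, except with probability $e^{-L}$. The time bound in (ii) follows.

It remains to bound $m^*$. Write $z=x-x^*$. The variable $\langle\nabla F(x),z\rangle$ is nonnegative and has mean $d$ by (2.2). With probability at least $0.98$, it is at most $100d$ and $\|Az\|_\infty\le\beta$. On this event, (2.1) gives $\nabla^2F\succeq e^{-\beta}H$ on the segment from $x^*$ to $x$. Hence $\|z\|_H^2\le100de^\beta$, and $x\in B_\theta$ for $\theta=10\sqrt d\,e^\beta$. We conclude that
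$$\theta^*\le10\sqrt d\,e^\beta.$$

This already bounds $m^*$ when $2\theta^*>n$. Otherwise, we use $\sum_iw_i\hat s_i^2\le4d$, together with $\tau_i\le4L\theta\hat s_i$ and $\tau_i\le2\log\theta+2\sigma\sqrt{2L}$. These give
$$m_{W_\theta}\le256\,dL^2\theta^8e^{6\sigma\sqrt{2L}}.$$
Taking $\theta=2\theta^*$ completes the proof. ∎

## 5. A Lower Bound for Subsampling

An *$(S,q,\varepsilon)$-sampler* for a family of data sets has two parts. First, an arbitrary map sends the data set to a summary of $S$ bits. Second, a randomized procedure receives the summary, adaptively reads at most $q$ rows in expectation, and returns a point whose law is within $\varepsilon$ of $\pi$. We take $q\ge1$ and place no limit on computation.

**Theorem 5.1.** *Let $\Lambda:=\log(1/\varepsilon)$ exceed a universal constant. Let $1\le\sigma\le\sqrt\Lambda$ and $D\ge1$. Set $n_0:=\lceil De^{\sigma\sqrt\Lambda/2}\rceil$, and let $d\ge n_0/\varepsilon$. Consider the data sets in $\mathbb R^d$ with $2n_0$ rows of norm $\sigma$ and with $d_e\le D$. Every $(S,q,\varepsilon)$-sampler for this family satisfies*
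$$q\;\ge\;\frac{c\,D\,e^{\sigma\sqrt\Lambda/2}}{\max\{1,\;\Lambda S/d\}}.$$

For $D\le1/\varepsilon$ and $N=1$, we have $L=\Theta(\Lambda)$. With $S=d\operatorname{poly}(\Lambda)$, the bound becomes $De^{\Omega(\sigma\sqrt L)}$, which matches (1.2). Padding with zero rows makes the instance tall without changing $\pi$. Letting $\varepsilon\to0$ also shows that no exact sampler with an $O(d)$-bit summary has a cost bounded in terms of $d_e$ and $\sigma$ alone.

**Remark 5.2.** Besides the rows, Algorithm 4.1 stores two vectors and $O(1)$ scalars per row. On these instances that is $O(d)$ numbers. The coupling in Section 4.2.3 bounds the average error conditional on these numbers, so some fixed value of them gives error at most $\varepsilon$. The comparison with Theorem 5.1 follows the convention that a stored real number counts as a polylogarithmic number of bits.

## 6. Proof of Results in Section 5

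The proof selects nearly orthogonal directions from a large set, a device familiar from communication lower bounds [5]. Let $\gamma:=\mathcal N(0,I_d)$.

**The instances.** Draw a uniformly random orthonormal frame $v_1,\dots,v_{n_0}$. Take the rows $\pm\sigma v_i$, all with the offset
$$b:=\sigma\sqrt\Lambda/2+\sigma^2/2+\log(12\sigma^2).$$
Under $\pi$, the coordinates $v_i^\top x$ are independent, with density proportional to $e^{-z^2/2-U(z)}$, where
$$U(z)=\log(1+e^{-b-\sigma z})+\log(1+e^{-b+\sigma z}).$$
Both $U$ and $U''/\sigma^2$ are at most $2e^{-b}\cosh(\sigma z)$. The Gaussian mean of this bound is
$$\omega:=e^{-\sigma\sqrt\Lambda/2}/(6\sigma^2)\le1.$$

By Jensen's inequality, each factor has density at most $e$ relative to $\mathcal N(0,1)$. Hence $\pi\le e^{n_0}\gamma$. By the Cramér–Rao inequality, each factor has variance at least $1-\mathbb E_\pi U''\ge1-e\sigma^2\omega$. Therefore $d_e\le n_0e\sigma^2\omega\le D$.

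Set $t:=(b+5)/\sigma\le\sqrt\Lambda+9$ and $p:=\mathbb P(|\mathcal N(0,1)|\ge t)$. For large $\Lambda$, we have $p\ge\varepsilon^{2/3}\ge100\varepsilon$. Since $U(z)\ge5$ for $|z|\ge t$,
$$\pi(|v_i^\top x|\ge t)\le e^{-4}p\le p/50.\tag{6.1}$$

**Few directions can have light tails.** Call a sub-probability measure $\mu$ *spread* if its mass is at least $0.9$ and $\mu(E)\le e^{n_0}\gamma(E)+\varepsilon$ for every event $E$. Define
$$\mathcal A(\mu):=\{v:\|v\|=1,\ \mu(|v^\top x|\ge t)\le p/10\}.$$
Let $\delta:=c_1/\Lambda$. The Gaussian hazard rate at $z\ge0$ is at most $z+1$. For a small universal $c_1$, it follows that $\mathbb P(|\mathcal N(0,1-\delta)|\ge t)\ge p/2$. Set $J:=\lceil16(n_0+3)/p\rceil$. For large $\Lambda$, we have $J\le\delta d/8$.

We claim that, for each spread $\mu$, there is a subspace $V$ of dimension less than $J$ such that
$$\|\operatorname{proj}_Vv\|^2>\delta\quad\text{for all }v\in\mathcal A(\mu).\tag{6.2}$$

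Suppose not. Then we can choose $y_1,\dots,y_J\in\mathcal A(\mu)$ successively, each with squared projection at most $\delta$ on the span of the previous ones. Let $Z$ count the indices $j$ with $|y_j^\top x|\ge t$.

Under $\gamma$, given the earlier inner products, $y_j^\top x$ is Gaussian with variance at least $1-\delta$. A nonzero mean only increases a two-sided Gaussian tail. Hence $Z$ dominates a $\mathrm{Binomial}(J,p/2)$ variable, and
$$\gamma(Z\le Jp/4)\le e^{-Jp/16}\le e^{-n_0-3}.$$
Since $\mu$ is spread, $\mu(Z>Jp/4)\ge0.9-e^{-3}-\varepsilon\ge0.8$. Thus $\int Z\,d\mu\ge Jp/5$. On the other hand, $y_j\in\mathcal A(\mu)$ gives $\int Z\,d\mu\le Jp/10$. This contradiction proves (6.2).

**Counting summaries.** We may assume that $q\le n_0/20$, since the result is otherwise immediate. Fix $Q:=\lceil10q\rceil$ disjoint blocks of $u:=\lfloor n_0/Q\rfloor\ge n_0/(22q)$ indices each.

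For a summary value $s$ and a block $I$, let $\mu_{s,I}(E)$ be the probability that the procedure, run with $s$, reads no row $\pm\sigma v_i$ with $i\in I$ and returns a point of $E$. This measure depends only on $s$ and on the rows outside $I$.

Fix a frame and let $s$ be its summary. Some block $I$ is read with probability at most $q/Q\le0.1$. The output law dominates $\mu_{s,I}$ and is within $\varepsilon$ of $\pi$. By $\pi\le e^{n_0}\gamma$ and (6.1),
$$\mu_{s,I}\text{ is spread, and }v_i\in\mathcal A(\mu_{s,I})\text{ for all }i\in I.\tag{6.3}$$

Now fix $(s,I)$ and condition on the vectors outside $I$. If $\mu_{s,I}$ is spread, this determines a subspace $V$ as in (6.2). Reveal the vectors of $I$ one at a time. Each is uniform on the unit sphere of a subspace of dimension at least $d/2$. Its squared projection on $V$ has mean at most $2J/d\le\delta/4$. By concentration on the sphere, this projection exceeds $\delta$ with probability at most $e^{-c_2\delta d}$. So (6.3) has probability at most $e^{-c_2\delta du}$.

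Every frame satisfies (6.3) for some pair $(s,I)$. A union bound gives
$$1\le2^S\,Q\,e^{-c_2\delta du}.$$
For large $\Lambda$, we have $\log Q\le n_0\le\varepsilon d\le c_2\delta d/2$. Therefore $S\ge c\,du/\Lambda\ge c\,dn_0/(22q\Lambda)$, which is the claimed bound. ∎
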